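# The dynamic user equilibrium problem for parallel cell transmission networks is PPAD-complete when the free-flow branch bends

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article asks for which fundamental diagrams the dynamic user equilibrium (DUE) of a parallel network can be computed efficiently. Traffic follows the Godunov discretization of the Lighthill-Whitham-Richards equation, departure rates are given, and agents compare average travel times. The diagram is concave and piecewise linear, with a free-flow speed of one cell per time step. Cell widths, capacities and initial densities are part of the input. If the increasing branch of the diagram is a single segment, the sequential method of Lespiau, Samaranayake and Bayen finds an approximate DUE in polynomial time. We show that for every other such diagram the problem is PPAD-complete. Hardness holds for an inverse polynomial tolerance. For an exponentially small tolerance, it holds even if all but two cells of the network are trapezoidal.

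## 1. INTRODUCTION

Dynamic traffic assignment with a single origin is often solved in the order of departure. Kuwahara and Akamatsu (*1*) used this decomposition for point queues. It also underlies the phase-by-phase construction of Koch and Skutella (*2*), each phase of which can now be computed in strongly polynomial time (*3*).

For the *Cell Transmission Model* (CTM) (*4*), the *dynamic user equilibrium* (DUE) has been formulated as a variational inequality (*5*) and as a complementarity problem (*6*). Lespiau, Samaranayake and Bayen (*7*) reduce it to a sequence of convex programs when the roads are parallel, the diagram is trapezoidal and the free-flow speed is one cell per step. They prove that later departures cannot affect earlier ones, and they conclude that the argument should carry over to other diagrams with an increasing demand function.

Models in which the outflow is a function of the occupancy are known to violate this causality property in general (*8, 9*). To our knowledge, the computational cost of the violation has not been studied. Static equilibria are PPAD-hard with class-specific costs (*10*), and on parallel links with two commodities and arbitrary nonseparable linear costs (*11*). Some decision problems on instantaneous dynamic equilibria in general networks are NP-hard (*12*). None of these results concerns identical agents on independent parallel roads.

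We keep the setting of (*7*), including the condition on the free-flow speed, and allow any concave piecewise linear diagram. If its increasing branch has more than one segment, an agent can be sped up by those behind it. This effect comes from the discretization, since in the continuous model no wave is faster than the vehicles.

The contribution is a dichotomy for these diagrams. Any bend in the increasing branch, however slight, makes the approximate DUE problem PPAD-complete, that is, as hard as finding a Nash equilibrium of a bimatrix game. So the sequential method fails, and no polynomial algorithm can replace it unless all of PPAD is solvable in polynomial time. The hard instances use initial queues and roads of very unequal capacities.

Section 2 presents the model. Section 3 states the dichotomy and reduces it to a simulation theorem. Section 4 proves that theorem and ends with a small example.

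## 2. PRELIMINARIES

### Notations

Time steps and cells have unit length, and $x^+=\max(x,0)$.

| Symbol | Meaning |
|---|---|
| $\mathscr P$ | Set of parallel roads |
| $D(k)$ | Demand at step $k\in\{0,\dots,T-1\}$ |
| $\Theta\ge T$ | Horizon for counting arrivals |
| $\gamma_p(k)$ | Split ratio of road $p$ at step $k$ |
| $\delta_i,\ \sigma_i$ | Demand and supply functions of cell $i$ |
| $\rho_i^0$ | Initial density of cell $i$ |

### Dynamics model

**Assumption 2.1** *The fundamental diagram $\Phi$ is concave and piecewise linear on $[0,\rho^{\rm jam}]$, with rational data and slopes in $[-1,1]$. It vanishes at both ends, and $\Phi(\rho)=\rho$ on a maximal interval $[0,\rho_0]$ with $\rho_0>0$.*

The last condition is Requirement 3.2 of (*7*). We call $\Phi$ *straight* if $\max\Phi=\rho_0$, and *bent* otherwise.

**Definition 2.1 (Cells)** *A cell of width $\lambda>0$ and capacity $F>0$ has flux $\min(F,\lambda\Phi(\rho/\lambda))$. Its demand $\delta(\rho)$ is the largest flux at densities at most $\rho$. Its supply $\sigma(\rho)$ is the largest flux at densities at least $\rho$.*

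For given $F$ and large $\lambda$, the flux is a trapezoid as in (*7*), and $\delta(\rho)=\min(\rho,F)$.

A road consists of a buffer $0$, cells $1,\dots,n$ and a sink $n+1$. The buffer has demand $\delta_0(\rho)=\rho$, and the sink has a constant supply.

**Definition 2.2 (Forward system)** *On road $p$, let $N_0(t)=\sum_{k\le t}\gamma_p(k)D(k)$, $N_1(0)=0$, and $N_{i+1}(0)=N_i(0)-\rho_i^0$ for $1\le i\le n$. With densities $\rho_i=N_i-N_{i+1}$,*

$$N_{i+1}(t+1)=N_{i+1}(t)+\min\big(\delta_i(\rho_i(t)),\ \sigma_{i+1}(\rho_{i+1}(t))\big),\qquad 0\le i\le n. \tag{1}$$

Vehicles are labeled in first-in first-out order, and $N_i(t)$ is the last label to have entered cell $i$. Vehicles initially on the road have nonpositive labels.

### Definition of the travel time

The vehicle with label $y>0$ arrives at time $\min\{t: N_{n+1}(t)\ge y\}$, capped at $\Theta$. The $x=\gamma_p(k)D(k)$ vehicles that take road $p$ at step $k$ form a *cohort*.

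**Definition 2.3 (Average travel time)** *The cost of a cohort is its mean arrival time*

$$C_{p,k}=\frac1x\sum_{t=0}^{\Theta-1}\Big[(N_0(k)-N_{n+1}(t))^+-(N_0(k-1)-N_{n+1}(t))^+\Big], \tag{2}$$

*and its average travel time is $C_{p,k}-k$. For $x=0$ we take the limit $x\to0^+$, the other cohorts being fixed.*

The limit exists because the sum is piecewise linear in $x$ and vanishes at $0$.

### Problem definition

We use the stopping criterion of (*7*).

**Definition 2.4 ($\varepsilon$-UE)** *Nonnegative split ratios summing to one at each step form an $\varepsilon$-UE if, whenever $D(k)>0$,*

$$\sum_p\gamma_p(k)\,C_{p,k}\le\varepsilon+\min_p C_{p,k}. \tag{3}$$

PROBLEM STATEMENT, DUE($\Phi$): Given the roads, their initial densities, the demands and $\varepsilon\in(0,1]$, compute an $\varepsilon$-UE. The horizon $\Theta$ is given in unary, and the other data are rationals in binary.

## 3. COMPLEXITY OF THE SPLIT RATIO OPTIMIZATION

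**Theorem 3.1 (Dichotomy)** *Fix $\Phi$ satisfying Assumption 2.1. If $\Phi$ is straight, DUE($\Phi$) is solvable in polynomial time. If $\Phi$ is bent, it is PPAD-complete, and it remains hard under either of the following restrictions:*

*(a) $1/\varepsilon$ is polynomial in the size of the network, and each road has at most one non-trapezoidal cell;*

*(b) the whole network has only two non-trapezoidal cells, $\varepsilon$ being allowed to be exponentially small.*

### Upper bounds

Let $\beta$ be the largest power of two not exceeding $\varepsilon/(4|\mathscr P|\Theta)$, and let $\Gamma$ be the set of allocations whose split ratios are all at least $\beta$. We ignore steps without demand. The slopes in (1) belong to a fixed finite set. Hence, on $\Gamma$, the costs (2) are computable exactly in polynomial time and have a Lipschitz constant of polynomial bit length.

*Proof of membership in PPAD:* Finding an almost fixed point of a self-map of a polytope with these two properties is in PPAD (*13*, Proposition 2.2). Apply this to $\gamma\mapsto\mathrm{Proj}_\Gamma(\gamma-C(\gamma))$. If the displacement of $\gamma$ is below a suitable tolerance of polynomial bit length, the projection inequality gives

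$$\sum_p\gamma_p(k)C_{p,k}\le\sum_p\gamma'_p(k)C_{p,k}+\varepsilon/2\qquad\text{for all }\gamma'\in\Gamma.$$

Taking $\gamma'_p(k)=\beta$ on all roads but the cheapest gives (3). ∎

*Proof for straight $\Phi$:* This is essentially the result of (*7*). Every cell has $\delta_i(\rho)=\min(\rho,c_i)$ for some constant $c_i$. With $c_0=\infty$, equation (1) reads

$$N_{i+1}(t+1)=\min\big(N_i(t),\ N_{i+1}(t)+c_i,\ N_{i+1}(t)+\sigma_{i+1}(\rho_{i+1}(t))\big).$$

For $y>0$, the functions $\min(N_i,y)$ satisfy the same recursion. Indeed, if $N_{i+1}(t)<y$ the last two terms are unchanged, and otherwise both sides equal $y$. The arrival time of label $y$ therefore depends only on $\min(N_0,y)$. So $C_{p,k}$ is independent of later cohorts and nondecreasing in $\gamma_p(k)$.

Treat the steps in order. At each step, start from $\beta$ on every road and distribute the remainder in equal quanta of polynomial bit length, minimizing the separable convex potential with marginal costs $C_{p,k}$. This takes time polynomial in $|\mathscr P|$ and in the logarithm of the number of quanta (*14*). For a small enough quantum, every road above $\beta$ is within $\varepsilon/2$ of the cheapest, and (3) follows. ∎

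### Threshold circuits with feedback

**Definition 3.1 (Circuit)** *A circuit has nodes $1,\dots,m$ and a precision $\zeta\in(0,1/6]$. Each node $j$ is of one of two kinds:*

- *a gate, with rational weights $w_{ij}\in[0,1]$ for $i<j$ and a rational threshold $\theta_j\in[0,m]$;*
- *a receiver, attached to a later gate called its sender. All weights out of a sender are zero.*

*A value $z_j$ is low if $|z_j|\le\zeta$ and high if $|z_j-1|\le\zeta$. A solution is a vector $z\in[-\zeta,1+\zeta]^m$ such that:*

- *a gate $j$ is low if $\sum_iw_{ij}z_i\ge\theta_j+\zeta$, and high if $\sum_iw_{ij}z_i\le\theta_j-\zeta$;*
- *a receiver is low if its sender is low, and high if its sender is high.*

**Theorem 3.2 (Simulation)** *Let $\Phi$ be bent. From a circuit one can build in polynomial time an instance of DUE($\Phi$), every $\varepsilon$-UE of which yields a solution of the circuit in polynomial time. The instance has one non-trapezoidal cell per receiver, each on its own road. Moreover, $1/\varepsilon$ is polynomial in $m$, $1/\zeta$ and the inverse of the smallest nonzero weight.*

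We first deduce the hardness statements from this theorem.

*Proof of Theorem 3.1(a):* A threshold game is a directed graph on $\nu$ vertices with a threshold $\theta\in(0,1)$. One seeks $x\in[0,1]^\nu$ such that $x_v\le\varepsilon_0$ if the sum of $x$ over the in-neighbors of $v$ exceeds $\theta+\varepsilon_0$, and $x_v\ge1-\varepsilon_0$ if that sum is below $\theta-\varepsilon_0$. This is PPAD-hard for some constant $\varepsilon_0>0$ (*15*, Theorem 4.7).

Take receivers $1,\dots,\nu$. The sender of $v$ is a gate $\nu+v$ with threshold $\theta$ and weight one on each in-neighbor of $v$. With $\zeta=\varepsilon_0/(6\nu)$, the values of the receivers, clipped to $[0,1]$, solve the game. ∎

*Proof of Theorem 3.1(b):* In the two-dimensional Brouwer problem, a Boolean circuit colors the points $(p_1,p_2)\in\{0,\dots,2^\nu-1\}^2$ with $0,1,2$. A boundary point has color $1$ if $p_1=0$, color $2$ if $p_2=0<p_1$, and color $0$ otherwise. Finding a unit square that shows all three colors is PPAD-complete (*16*). We encode it with two receivers $z_1,z_2$, using the sampling technique of (*17, 18*).

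Let $\zeta=2^{-\nu}/100$. Sample $h\in\{1,\dots,10\}$ has coordinates $\xi_a=z_a+5h\zeta$, for $a=1,2$. Call it *good* if both coordinates are at distance at least $2\zeta$ from the multiples of $2^{-\nu}$. Each coordinate spoils at most one sample, so at least eight samples are good.

For each $h$ and $a$, create gates $c_1,\dots,c_\nu$. Gate $c_k$ has input $z_a+\sum_{k'<k}2^{-k'}c_{k'}$ and threshold $1-2^{-k}-5h\zeta$. For a good sample, induction on $k$ shows that these gates are within $\zeta$ of the complemented binary digits of $p_a=\min(\lfloor2^\nu\xi_a\rfloor,2^\nu-1)$. The points $(p_1,p_2)$ of the good samples lie in one unit square.

A gate with at most two unit weights and threshold $1/2$ computes NOR on low and high inputs. We can therefore evaluate the color of each good sample. The sender of $z_a$ has threshold $10$ and sums the twenty indicators "sample $h$ has color $0$" and "sample $h$ does not have color $a$". If $n_c$ good samples have color $c$, its input is within $2+20\zeta$ of $10+n_0-n_a$.

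If $n_a-n_0\ge3$, then $z_a$ is high, all good samples have $p_a=2^\nu-1$, and $n_a=0$. If $n_0-n_a\ge3$, then $z_a$ is low, all good samples have $p_a=0$, and $n_0=0$. Both cases are contradictory, so $|n_a-n_0|\le2$ for $a=1,2$. A missing color would give $n_0+n_1+n_2\le6$. The square thus shows all three colors. ∎

## 4. IMPLEMENTATION OF A CIRCUIT BY PARALLEL ROADS

This section proves Theorem 3.2. The value of a node will be read from the equilibrium cost at one departure step. A weight is a road on which an early cohort delays a later one. A receiver is connected to its sender by a road on which a later cohort speeds up an earlier one.

### Roads with a prescribed timetable

Let $M=6m+6$, $G=2M^2$ and $t_0=(3m+1)G$. Demand is positive only at the steps $G,2G,\dots,3mG$, called *stages* $1,\dots,3m$. Time $t_0+t$ is called *slot* $t$, and costs are measured in slots from now on.

Take $\Theta=t_0+M$. The proof uses exact arrival slots only up to $M$, so we omit the cap from the notation. It works equally with a larger horizon or with no cap.

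Choose a rational $\bar\rho$ inside the second segment of $\Phi$ with $\bar\rho-\Phi(\bar\rho)\le\rho_0$. The *bent cell* has width $1/\Phi(\bar\rho)$ and capacity $1$. Its demand $g$ is nondecreasing, 1-Lipschitz and at most $1$. With $\rho^*=\bar\rho/\Phi(\bar\rho)\in(1,2)$,

$$g(\rho^*)=1,\qquad g(\rho)=\rho\ \text{ for }\rho\le\rho^*-1,\qquad \kappa:=1-g(1)\in(0,1). \tag{4}$$

Its supply is $1$ on $[0,\rho^*]$. Since $\rho-g(\rho)$ is nondecreasing, its density never leaves this interval once in it. All other cells are taken so wide that they are trapezoidal and their supply always equals their capacity.

A *road type* $(R,s,W,l)$ consists of a rate $R>0$, an integer first slot $s\in[1,M]$, a number $W\in(0,M^2]$ and a last stage $l$. The vehicle with label $y>0$ has *position* $u=s-W+y/R$, and its *scheduled slot* is

$$\tau(u)=\max(s,\lceil u\rceil).$$

Thus $RW$ vehicles are scheduled in slot $s$, and $R$ in each later slot. Let $U$ be the position reached by the cohorts of stages $1,\dots,l$, and $U^+$ the position reached by all cohorts.

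**Lemma 4.1 (Timetables)** *Every type is realized by a plain road, made of $O(m^3)$ trapezoidal cells. If $R=1$, it is also realized by a bent road, in which one of these cells is replaced by the bent cell. On both, vehicles of stages after $l$ arrive in slot $M$ or later. For the vehicles of stages up to $l$:*

1. *On a plain road, position $u$ arrives in slot $\tau(u)$.*
2. *On a bent road, position $u$ arrives in slot $\tau(u)$ or $\max(s,\lceil u\rceil+1)$. Call it late if it arrives after $\tau(u)$. It is not late if $U\ge\lceil u\rceil-1+\rho^*$. In particular, the late vehicles have mass at most $2$.*
3. *On a bent road, if $t\ge s$ is an integer and $U\le t-1+\rho^*$, all these vehicles arrive by slot $t+1$.*
4. *On a bent road, if $t=\lceil u\rceil\ge s$ and $u>t-\kappa+(U^+-t)^+$, position $u$ is late.*

*Proof:* Take $n=t_0+M-(l+1)G$ cells. Crossing the road takes at least $n+1$ steps, which proves the claim on stages after $l$.

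Cells $1,\dots,n-1$ have capacity $R$. Cell $n$ and the sink have capacity $F=R(W+1)$. Cells $2,\dots,n-1$ initially hold $R$, except that on a bent road cell $n-1$ is the bent cell and holds $\rho^*$. The initial loads of cells $1$ and $n$ are fixed by

$$N_n(0)=-R(t_0+s-1-W),\qquad N_{n+1}(0)=-F(t_0+s-1).$$

The load of cell $n$ is nonnegative. That of cell $1$ is at least $R(t_0+s-W-n)\ge R(lG+1)$.

*a) Upstream cells.* Let $Z=N_0(lG)$. We have $N_{i+1}(t+1)=\min(N_i(t),N_{i+1}(t)+R)$ for $i\le n-2$, and also for $i=n-1$ on a plain road. Hence

$$N_1(t)\ge\min(Z,R(t-lG))\ge\min(Z,N_2(0)+R(t+1)).$$

Induction on $i$ and $t$ gives

$$\min(Z,N_i(0)+Rt)\le N_i(t)\le N_i(0)+Rt \tag{5}$$

for $2\le i\le n-1$, and for $i=n$ on a plain road. The upper bound also holds for $i=n$ on a bent road, since $g\le1$.

*b) Last cell.* The increments of $N_n$ are at most $F$, so

$$N_{n+1}(t_0+t)=\min\big(N_n(t_0+t-1),\ F(t-s+1)\big).$$

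The second term is nonpositive for $t<s$. For $t\ge s$ it is at least $R(W+t-s)\ge N_n(t_0+t-1)$. Let $f(t)\le t$ be the position of the label $N_n(t_0+t-1)$, positions being extended affinely to all labels. Then position $u$ arrives in the first slot $t\ge s$ with $f(t)\ge u$. On a plain road, (5) gives $f(t)\ge\min(U,t)$, which proves item 1.

*c) Bent cell.* Let $e(t)$ be the position of $N_{n-1}(t_0+t-2)$. Then $f(1-t_0)=1-t_0$ and

$$f(t)=f(t-1)+g(e(t)-f(t-1)),\qquad \min(U,t-1+\rho^*)\le e(t)\le\min(U^+,t-1+\rho^*).$$

If $U\ge t-1+\rho^*$, induction gives $f(t')=t'$ for all $t'\le t$.

If $U\le t-1+\rho^*$, then $e(t)\ge U$. The mass $e(t)-f(t)$ left behind is at most $\rho^*-1$. By (4) it leaves at the next step, so $f(t+1)\ge U$. These two cases prove items 2 and 3.

Finally, $x+g(e-x)$ is nondecreasing in both $x$ and $e$. Therefore

$$f(t)\le t-1+g\big(1+(U^+-t)^+\big)\le t-\kappa+(U^+-t)^+,$$

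which proves item 4. ∎

### The network

Let $B$ be the least integer that is at least $4M$, $1/\zeta$, the inverse of every nonzero weight, and a sufficiently large constant depending on $\Phi$. All constants in $O(\cdot)$ depend only on $\Phi$. Set

$$d=B^{-3},\quad \mu=B^{-4},\quad r_0=B^{-6},\quad K=B^{15},\quad \eta=B^{-25},\quad \varepsilon=\frac{\eta}{4K}.$$

Node $j$ has base slot $b_j=6j$. It owns the *input* stage $3j-2$, the *amplification* stage $3j-1$ and the *output* stage $3j$. Put $d_j=1$ if $j$ is a sender, and $d_j=d$ otherwise.

The roads are listed in Table 1. Each *link* has a target position $u_0$, and we write $L=u_0-s$ and $\ell=W+L$.

TABLE 1: Description of the roads. Only the backward links are bent.

| Road | $R$ | $s$ | $u_0$ | $W$ | $l$ |
|---|---|---|---|---|---|
| Main road $P_j$ | $K$ | $b_j$ | | $1$ | $3j$ |
| Auxiliary road $P'_j$ | $K$ | $b_j+1$ | | $r_0/K$ | $3j-1$ |
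| Forward link, for $w_{ij}>0$ | $R_{ij}=w_{ij}L/(2\ell)$ | $b_i+3$ | $b_j-\frac12$ | $L^2+\frac14$ | $3j-2$ |
| Backward link, receiver $j$, sender $i$ | $1$ | $b_j$ | $b_i+3$ | $L^2$ | $3i$ |

There are at most $B^2$ roads. Every link has $\ell\le M^2$ and $B^{-2}\le R\le1$. Its $W$ is chosen so that

$$\int_{s-W}^{u_0}\big(\tau(u)-s-\tfrac12\big)\,du=0. \tag{6}$$

TABLE 2: Description of the demand for node $j$.

| Stage | Demand |
|---|---|
| Input, if $j$ is a gate | $2K+\sum_iR_{ij}-d\theta_j$ |
| Input, if $j$ is a receiver | $2K+\ell-\mu/2$, with the $\ell$ of its backward link |
| Amplification | $d_jK$ |
| Output | $4K$ |

Fix an $\varepsilon$-UE. The *price* $A_q$ of stage $q$ is its smallest cost over all roads. The *excess* of a cohort of size $x$ and cost $C$ is $x(C-A_q)$. By (3), every excess lies in $[0,\eta]$.

A cohort is a *stray* if all its vehicles arrive at least $1/4$ after the price. It then has size at most $4\eta$. The strays of one road total at most $B^{-24}$, and they shift positions on a link by at most $B^{-22}$.

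We will show that a solution of the circuit is given by

$$z_j=\big(A_{3j}-b_j-\tfrac72\big)/d_j. \tag{7}$$

### Behavior of the nodes

**Lemma 4.2 (Amplification)** *For every node $j$,*

$$A_{3j-2}=b_j+\tfrac12+O(B^{-10}),\qquad A_{3j-1}<b_j+2,\qquad A_{3j}\le b_j+5,$$

*and $z_j\in[-\zeta,1+\zeta]$. Let $X_j$ be the total flow assigned to $P_j$ up to and including the input stage. If $X_j\ge2K$, then $z_j$ is low. If $X_j\le2K-\mu/4$, then $z_j$ is high.*

*Proof (by induction):* Write $b=b_j$. All earlier prices are at most $b-1$, so $P_j$ and $P'_j$ have carried only strays.

Consider a stage of $j$ whose price is at most $b+5\le M-1$. The main and auxiliary roads of other nodes carry strays, because their last stage has passed or their first slot is at least $b+6$. On a link, a mass of at most $2M^2$ arrives before slot $M$, contributing at least $-M$ per unit to the excess. The rest contributes at least $1$ per unit, so the link carries at most $B^3$. Thus the roads other than $P_j$ and $P'_j$ carry $O(B^5)$ in total.

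*a) Input.* A cohort of size $2K+O(B^5)$ on $P_j$ costs $b+\frac12+O(B^{-10})$, and smaller cohorts cost no more. The whole demand has such a size, so the price is at most $b+\frac34$ and $P'_j$ carries a stray. Hence $X_j=2K+O(B^5)$. The price is within $\eta/K$ of the cost of $P_j$, which gives the first estimate.

*b) Amplification.* Let $D=d_jK$ and $\alpha=b+2-A_{3j-1}$. Suppose that the next available slot on $P_j$ or $P'_j$ is $b+1$, with room $r\in(0,D]$. A cohort of size $x\le D$ on that road costs $b+1$ if $x\le r$, and $b+2-r/x$ otherwise. Therefore

$$\alpha\ge r/D. \tag{8}$$

Applying this to $P'_j$ gives $\alpha\ge r_0/(2K)>0$. Write $2K+Ky$ for the total flow of $P_j$ after this stage. Then $-O(B^{-10})\le y\le d_j+O(B^{-10})$.

If $X_j\ge2K$, new vehicles on $P_j$ arrive in slot $b+2$ or later. Their mass is at most $\eta/\alpha\le1$, so $y=O(B^{-10})$.

If $X_j\le2K-\mu/4$, applying (8) to $P_j$ gives $\alpha\ge\mu/(4D)$. A cohort of size $x'$ on $P'_j$ has excess at least $\alpha x'-r_0$, so $x'\le8B^{-2}D$. All but $O(B^5)$ of the remaining demand takes $P_j$. Hence $y/d_j=1+O(B^{-2})$.

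*c) Output.* Road $P_j$ is at position $b+1+y$. The mean of $\lceil\cdot\rceil$ over $[u,u+4]$ is $u+\frac52$. The whole demand would therefore cost $b+\frac72+y\le b+5$ on $P_j$, which bounds the price. The last stage of $P'_j$ has passed, so $P_j$ takes $4K-O(B^5)$. It follows that $A_{3j}=b+\frac72+y+O(B^{-10})$, that is, $z_j=y/d_j+O(B^{-7})$. Since $\zeta\ge1/B$, all the claims follow. ∎

### Behavior of the links

A forward link from $i$ is *loaded* at the output stage of $i$. A backward link is loaded at the input stage of its receiver. Earlier prices are at most $s-1$, so earlier cohorts on the link are strays. Let $A$ be the price of the loading stage, let $u_0+v$ be the position reached by the loading cohort, and put

$$\Psi(u)=\int_{s-W}^u(\tau(u')-A)\,du'.$$

By Lemma 4.2, $|A-s-\frac12|\le2d$. Thus $\Psi$ is increasing on $[s,\infty)$. By (6), $\Psi(u_0)=-\ell(A-s-\frac12)$.

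**Lemma 4.3 (Forward links)** *From its loading until the input stage of $j$, the forward link from $i$ to $j$ has its position inside slot $b_j$. At that stage it carries $R_{ij}-d\,w_{ij}z_i+O(B^{-6})$.*

*Proof:* Write $R=R_{ij}$ and $a=dz_i$, so that $A=s+\frac12+a$. The loading cohort extends beyond position $s$, since otherwise it would cost $s<A$. The bounds on its excess and on the strays give $\Psi(u_0+v)=O(B^{-22})$.

For $|v'|\le\frac12$ we have $\Psi(u_0+v')=-a\ell+v'(L-a)$. Since $L\ge\frac52$, this is below $-1$ at $v'=-\frac12$ and above $1$ at $v'=\frac12$. By monotonicity,

$$v=\frac{a\ell}{L-a}+O(B^{-22})=O(B^{-2}),\qquad 2Rv=w_{ij}a+O(B^{-6}).$$

Until the input stage of $j$, prices are at most $b_j-1$, so only strays are added. The room left in slot $b_j$ is then $r=R(\frac12-v)+O(B^{-24})$.

At that stage the price is $A'=b_j+\frac12+O(B^{-10})$. The cohort has size $x>r$, since otherwise it would cost $b_j<A'$. Its excess is increasing for $x\ge r$, and equals $x(b_j+1-A')-r$ for $r\le x\le r+R$. At $x=r+R$ this exceeds $R/5>\eta$. Hence $x=2r+O(B^{-10})$, as claimed. ∎

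**Lemma 4.4 (Backward links)** *On the backward link of a receiver $j$ with sender $i$, the loading cohort ends beyond position $b_i+2$. Its size is $\ell+O(B^{-8})$ if $z_i$ is high, and at most $\ell-\mu$ if $z_i$ is low.*

*Proof:* Here $L\ge9$, $A=s+\frac12+O(B^{-10})$ and $\Psi(u_0)=O(B^{-8})$. The size of the cohort is $\ell+v$ minus the earlier strays. Let $\Delta\in[0,2]$ be the mass of its late vehicles. Each is late by one slot, so the bound on the excess gives

$$\Psi(u_0+v)+\Delta=O(B^{-24}). \tag{9}$$

The cohort ends beyond $s-1$, since otherwise it would cost $s<A$ by item 2 of Lemma 4.1. On $[s-1,s]$ we have $\Psi\le-(W-1)/4\le-20$. On $[s,u_0-1]$ we have $\Psi\le\Psi(u_0-1)<-8$. So (9) forces $v>-1$, which is the first claim.

The slope of $\Psi$ beyond $u_0-1$ is at least $1$. Hence $v\le O(B^{-8})$, and $|v|=O(B^{-8})$ if $\Delta=0$.

• *If $z_i$ is high:* by (7), $A_{3i}>u_0+1$. Suppose that $U<u_0-1+\rho^*$. By item 3, the cohort of stage $3i$ costs at most $u_0+1$. This also holds if it is empty, because the inequality on $U$ is strict. No cost can be below the price, so $U\ge u_0-1+\rho^*$. By item 2, no position up to $u_0$ is late. Thus either $v\ge0$ or $\Delta=0$, and in both cases $v=O(B^{-8})$.

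• *If $z_i$ is low:* all prices up to stage $3i$ are at most $u_0+\frac34$. Suppose that $v\ge-\mu$, and consider a later cohort of stage at most $3i$. Its vehicles at positions up to $u_0$ have mass at most $\mu$ and arrive at most $\frac34$ before the price. Its other vehicles arrive at least $\frac14$ after the price. Its size is therefore at most $4\mu+4\eta$. Cohorts after stage $3i$ are strays.

It follows that $U^+\le u_0+O(B^{-3})$. By item 4, the positions between $u_0-\kappa+O(B^{-3})$ and $u_0-\mu$ are late. They belong to the loading cohort, so $\Delta\ge\kappa/2$. But $\Psi(u_0+v)\ge-M\mu-O(B^{-8})$, which contradicts (9). Hence $v<-\mu$. ∎

*Proof of Theorem 3.2:* Consider the input stage of node $j$. We claim that every road carries a stray, except for $P_j$ and either the forward links into $j$ (for a gate) or the backward link of $j$ (for a receiver). For main and auxiliary roads this was shown in Lemma 4.2. Any other link is past its last stage, or has its first slot at $b_j+3$ or later, or is loaded beyond position $b_j+2$ by Lemmas 4.3 and 4.4. This proves the claim.

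If $j$ is a gate, Table 2 and Lemma 4.3 give

$$X_j=2K+d\Big(\sum_iw_{ij}z_i-\theta_j\Big)+O(B^{-5}).$$

Since $d\zeta\ge\mu=B^{-4}$, Lemma 4.2 yields both conditions on a gate.

If $j$ is a receiver, Lemma 4.4 gives $X_j=2K-\mu/2+O(B^{-8})$ when its sender is high, and $X_j\ge2K+\mu/2-O(B^{-23})$ when its sender is low. Lemma 4.2 yields both conditions on a receiver.

So (7) solves the circuit, and it is computed from the split ratios by (1) and (2). The network has $O(m^2)$ roads of $O(m^3)$ cells, $\Theta=O(m^3)$, all data have polynomial bit length, and $1/\varepsilon=4B^{40}$. ∎

### Example

The effect used by the backward links appears on a single cell. Take the diagram of the example in (*7*) and cut its corner:

$$\Phi(\rho)=\min\big(\rho,\ (1+\rho)/2,\ 0.4\,(8-\rho)\big).$$

The road has one empty cell of width $1$ and capacity $2$, and a sink of capacity $2$. Three vehicles leave at step $0$. Table 3 shows that they travel faster if one more vehicle leaves at step $1$. The demand function is nondecreasing, the free-flow speed is one cell per step, and the road empties in finite time.

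TABLE 3: Cumulative arrivals and average travel time of the first cohort.

| $D(1)$ | $t=2$ | $t=3$ | $t=4$ | Travel time |
|---|---|---|---|---|
| $0$ | $3/2$ | $11/4$ | $3$ | $31/12$ |
| $1$ | $3/2$ | $13/4$ | $4$ | $30/12$ |

## CONCLUSION

Among concave piecewise linear diagrams with a free-flow speed of one cell per step, the sequential method of (*7*) applies when the increasing branch is a single segment. For all the others, the approximate DUE problem on parallel networks is PPAD-complete. Trapezoidal roads can already evaluate a threshold circuit forward in time, and two bent cells suffice to close it into a PPAD-hard fixed point problem.

The result concerns the worst case, and its proof uses initial queues and the averaging of travel times over a cohort. It does not settle the cases of a constant tolerance, of initially empty roads, or of a single bent cell. Smooth diagrams and free-flow speeds below one cell per step, for which cells need not empty in finite time, are also not covered.

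## REFERENCES

[1] Kuwahara, M. and T. Akamatsu, Dynamic equilibrium assignment with queues for a one-to-many OD pattern. In *Proceedings of the 12th International Symposium on Transportation and Traffic Theory*, 1993, pp. 185–204.

[2] Koch, R. and M. Skutella, Nash equilibria and the price of anarchy for flows over time. *Theory of Computing Systems*, Vol. 49, 2011, pp. 71–97.

[3] Cominetti, R., J. Correa, A. Cristi, N. Olver, T. Oosterwijk, and L. Vargas Koch, Computing thin flows in dynamic equilibria via linear exchange markets. arXiv:2612.24912, 2026.

[4] Daganzo, C. F., The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory. *Transportation Research Part B*, Vol. 28, No. 4, 1994, pp. 269–287.

[5] Lo, H. K. and W. Y. Szeto, A cell-based variational inequality formulation of the dynamic user optimal assignment problem. *Transportation Research Part B*, Vol. 36, No. 5, 2002, pp. 421–443.

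[6] Ukkusuri, S. V., L. Han, and K. Doan, Dynamic user equilibrium with a path based cell transmission model for general traffic networks. *Transportation Research Part B*, Vol. 46, No. 10, 2012, pp. 1657–1684.

[7] Lespiau, J.-B., S. Samaranayake, and A. M. Bayen, Solving the dynamic user equilibrium problem via sequential convex optimization for parallel horizontal queuing networks. *Transportation Research Board Annual Meeting*, 2015.

[8] Heydecker, B. G. and J. D. Addison, Analysis of traffic models for dynamic equilibrium traffic assignment. In *Transportation Networks: Recent Methodological Advances*, Pergamon, 1998.

[9] Carey, M. and M. McCartney, An exit-flow model used in dynamic traffic assignment. *Computers & Operations Research*, Vol. 31, No. 10, 2004, pp. 1583–1602.

[10] Klimm, M. and P. Warode, Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2020.

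[11] Griesbach, S. M., T. Harks, M. Klimm, M. Markl, and P. Warode, Carbon pricing in traffic networks. arXiv:2508.09280, 2025.

[12] Graf, L. and T. Harks, A finite time combinatorial algorithm for instantaneous dynamic equilibrium flows. arXiv:2007.07808, 2020.

[13] Etessami, K. and M. Yannakakis, On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, Vol. 39, No. 6, 2010, pp. 2531–2597.

[14] Galil, Z. and N. Megiddo, A fast selection algorithm and the problem of optimum distribution of effort. *Journal of the ACM*, Vol. 26, No. 1, 1979, pp. 58–64.

[15] Papadimitriou, C. and B. Peng, Public goods games in directed networks. In *Proceedings of the 22nd ACM Conference on Economics and Computation*, 2021. arXiv:2106.00718.

[16] Chen, X. and X. Deng, On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, Vol. 410, No. 44, 2009, pp. 4448–4456.

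[17] Daskalakis, C., P. W. Goldberg, and C. H. Papadimitriou, The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, Vol. 39, No. 1, 2009, pp. 195–259.

[18] Chen, X., X. Deng, and S.-H. Teng, Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, Vol. 56, No. 3, 2009, Article 14.
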